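\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\newtheorem*{defn}{Definition}
\newtheorem*{rem*}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\begin{document}
\title{Refrigeration Scheduling with Peak Pricing and No Setup Cost: Exact Policies and Their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Peak charges couple the cooling decisions of a refrigeration facility across a whole billing period. For a stochastic model with convex temperature penalties, no setup cost and one peak charge, Konda et al.\ determined the optimal load in two regimes and bounded it in a third. We determine it everywhere. The policy is given by two nondecreasing threshold curves, and the slope of the lower curve is at most the number of remaining stages. This bound is attained, and as the horizon varies, the curves that occur are dense among all ordered pairs of nondecreasing curves. We then allow peak charges over several windows. The same structure holds if, of any two windows with overlapping time spans, one is an initial segment of the other. For every other tariff whose time blocks last at least four stages, suitable energy prices, penalties and heat inputs make the optimal load equal, up to a constant, to any prescribed contraction of the temperature on a compact interval. Among tariffs with such blocks, this identifies exactly those that guarantee an optimal load that is nondecreasing in the temperature.
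\end{abstract}

\section{Introduction}
\label{sec:int}

A refrigerated facility can store cooling in its own contents. Its operator can therefore reduce the electricity bill by rescheduling the compressors, with no new equipment. Stored cooling behaves like stock in a warehouse, and inventory control has recently been used to study how the schedule should respond to peak charges \cite{konda}, convex energy costs \cite{shah} and thermal losses \cite{chen}.

The best schedule depends on the form of the bill. Under time-of-use (TOU) prices alone, a threshold policy is optimal \cite{scarf}. A \emph{peak charge} bills the largest load in a window of time, so the running peak becomes part of the state. For a single window and no setup cost, the main result of Konda et al.\ \cite[Prop.~3]{konda} is that the facility should be cooled to a buffer temperature that depends on the running peak, whenever this can be done without exceeding that peak. Otherwise, their result only places the load in an interval. It does not say when to set a new peak, how high that peak should be, or how the buffer varies with the peak. It also does not cover bills with several peak charges.

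\vspace{4pt}
\noindent\textbf{Case Study.} The rate structure that motivates \cite{konda} has four peak charges. One covers the whole month, and the others cover the on-peak, mid-peak and off-peak hours of that month. The last three windows alternate every day. With 15-minute stages, the set of applicable charges stays fixed for at least four stages at a time. We will see that under these four charges, a warmer facility can call for strictly \emph{less} cooling, which cannot happen under a single charge.
\vspace{4pt}

Peak charges have been treated by state augmentation \cite{jones} and, in continuous time, through viscosity solutions \cite{carmona}. For batteries under one peak charge, threshold policies have been derived from the concavity of the value function \cite{jin,yang}. The closest structural result that we know comes from capacity planning. Angelus and Porteus \cite{angelus} adjust capacity and production together. They show that the capacity targets decrease with the stock, and that the base-stock level decreases with the capacity. A running peak acts as a capacity that cannot be sold, so the form of our policy and the monotonicity of its buffer and peak target are analogues of their findings. To our knowledge, the sharp slope bound, the converse and the classification of tariffs below are new. Asking which policies can be optimal is in the spirit of Boldrin and Montrucchio \cite{boldrin}, who did so for growth models.

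Like \cite[Prop.~3]{konda}, all of our results assume convex penalties, independent heat inputs and no setup cost. Proposition~\ref{prop:exact} gives the exact optimal policy for every horizon. It holds for a class of tariffs that we call \emph{sequential}, which includes the single window. Proposition~\ref{prop:converse} is a converse. For a single window and unrestricted horizons, every pair of curves permitted by Proposition~\ref{prop:exact} is a pointwise limit of optimal ones. Propositions~\ref{prop:arbitrary} and~\ref{prop:dichotomy} treat all other tariffs whose time blocks last at least four stages. For each of them, some choice of TOU prices, penalties and heat inputs destroys the threshold structure. Section~\ref{sec:study} exhibits the same failure for a two-window tariff with a fixed quadratic penalty and any TOU prices.

\section{Peak Pricing Model}
\label{sec:model}

We take the model of \cite{konda} with zero setup cost and allow several peak charges. At each stage $t\in\{1,\dots,T\}$, the operator observes the temperature $x_t\in\R$ and chooses a load $u_t\ge0$. A heat input $q_t\ge 0$ then arrives, and
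\begin{equation}
x_{t+1}=x_t-u_t+q_t .
\end{equation}
The heat inputs are independent, with known laws $\mathbf{Q}_t$. Energy has the TOU price $a_t\ge0$. Temperature is penalized by a convex function $h_t:\R\to\R_{\ge0}$ with a minimum at $0$.

A \emph{tariff} is a family $\mathcal W$ of nonempty \emph{windows} $W\subseteq\{1,\dots,T\}$, each with a rate $P_W>0$. An \emph{instance} is a choice of $(a_t,h_t,\mathbf Q_t)_{t\le T}$. The operator minimizes
\begin{equation}
\label{eq:cost}
\E\Big[\sum_{t=1}^T\big(a_tu_t+h_t(x_{t+1})\big)+\sum_{W\in\mathcal W}P_W\max_{t\in W}u_t\Big].
\end{equation}
The \emph{single-window} tariff of \cite{konda} has the one window $\{1,\dots,T\}$, with rate $P$. A stage is \emph{metered} if it belongs to some window. To make the problem well posed, we assume that $a_t>0$ at unmetered stages and that $\E\,h_s(x+q_t+\dots+q_s)<\infty$ for all $x$ and $t\le s$. We write $[x]_+=\max\{x,0\}$.

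The state consists of the temperature and the running peak of each window, and the peaks start at zero. The value functions lie between $0$ and the cost of never cooling, so they are finite. By backward induction, as in \cite{konda}, they are convex and are nondecreasing in the peaks. Any such function is continuous, because replacing each peak $y$ by $[y]_+$ extends it to a finite convex function on the whole space. The cost also tends to infinity with the current load. Hence every state has a smallest optimal load, which we denote by $\pi_t^*$.

The \emph{span} of a window $W$ is the interval $[\min W,\max W]$, and $W$ is \emph{open} at the stages in its span. An \emph{initial segment} of $W$ is a set of the form $W\cap[1,s]$.

\begin{defn}
A tariff is \emph{sequential} if, of any two windows whose spans intersect, one is an initial segment of the other.
\end{defn}

Any tariff with one window is sequential, even if that window contains only the on-peak hours. So is a series of monthly peak charges. So is a ratchet, in which each month is billed on the largest load since the start of the horizon. The tariff of the case study is not sequential.

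Under a sequential tariff, the windows open at $t$ are initial segments of a largest one, $W_t$. They contain the same stages up to and including $t$, so they share one running peak $y$. Closed windows are sunk costs, and windows that have not opened have peak zero. The state therefore reduces to $(x,y)$.

Let $n_t$ be the number of stages of $W_t$ after $t$, with $n_t=0$ if no window is open. For the single window, $n_t=T-t$. If $n_t>0$, every window open at $t+1$ has the same first stage as $W_t$. Thus $W_{t+1}=W_t$, and
\begin{equation}
\label{eq:nt}
n_t=n_{t+1}+\mathbf 1\{t+1\text{ is metered}\}\quad\text{if }n_t>0 .
\end{equation}
If $n_t=0$, the peak restarts from zero at $t+1$. Put $r_t=\mathbf 1\{n_t>0\}$, and let $p_t$ be the sum of the rates of the windows whose last stage is $t$. With $V_{T+1}=0$, the Bellman equation becomes
\begin{align}
V_t(x,y)&=a_tx+\min_{u\ge0}f_t(x-u,y^+),\label{eq:V}\\
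f_t(z,y)&=\E\big[h_t(z+q_t)+V_{t+1}(z+q_t,r_ty)\big]\notag\\
&\qquad+p_ty-a_tz.\label{eq:f}
\end{align}
Here $y^+=\max\{y,u\}$ if $t$ is metered, and $y^+=y$ otherwise. We study this recursion for all $y\ge0$. For the single window, it is the recursion of \cite{konda}.

\section{Optimal Policy Characterizations}
\label{sec:policy}

For a sequential tariff, let $D$ denote the right derivative in the first argument, and define the \emph{lower buffer}
\begin{equation}
\label{eq:g}
g_t(y)=\sup\{z: Df_t(z,y)\le0\}\in[-\infty,\infty],
\end{equation}
where $\sup\emptyset=-\infty$. When it is finite, $g_t(y)$ is the largest minimizer of $f_t(\cdot,y)$. We begin by recalling the result that we improve.

\begin{prop}[{\cite[Prop.~3]{konda}}]
\label{prop:known}
For the single-window tariff, an optimal load is $0$ if $x\le g_t(y)$, and is $x-g_t(y)$ if $g_t(y)\le x\le g_t(y)+y$. If $x\ge g_t(y)+y$, an optimal load lies in $[y,z_t^*]$, where $z_t^*$ solves $x=g_t(z_t^*)+z_t^*$.
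\end{prop}

One more curve resolves the last regime. At a metered stage, define the \emph{peak target} and the \emph{upper buffer} by
\begin{align}
m_t(x)&=\pi_t^*(x,0),\label{eq:m}\\
\hat g_t(y)&=\sup\{x:m_t(x)\le y\}-y\in[-\infty,\infty].\label{eq:ghat}
\end{align}

\begin{prop}
\label{prop:exact}
Consider any instance under a sequential tariff. At every stage,
\begin{equation}
\label{eq:slope}
g_t(y)\le g_t(y+\delta)\le g_t(y)+n_t\delta\qquad(y,\delta\ge0).
\end{equation}
At a metered stage, $\hat g_t$ is nondecreasing, $\hat g_t\ge g_t$, and
\begin{equation}
\label{eq:policy}
\pi_t^*(x,y)=
\begin{cases}
m_t(x)&\text{if }x-y>\hat g_t(y),\\
y&\text{if }g_t(y)\le x-y\le\hat g_t(y),\\
x-g_t(y)&\text{if }x-y\le g_t(y)\le x,\\
0&\text{if }x\le g_t(y),
\end{cases}
\end{equation}
where the peak target is recovered from the upper buffer by
\begin{equation}
\label{eq:recover}
m_t(x)=\min\{c\ge0:x\le\hat g_t(c)+c\}.
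\end{equation}
At an unmetered stage, $\pi_t^*(x,y)=[x-g_t(y)]_+$. At every stage, $\pi^*_t(\cdot,y)$ is nondecreasing and $1$-Lipschitz.
\end{prop}

\begin{proof}
Let $\mathcal C_n$ be the class of convex functions $F:\R\times\R_{\ge0}\to\R$ that are nondecreasing in $y$ and satisfy
\begin{equation}
\label{eq:class}
DF(x,y+\delta)\le DF(x,y)\le DF(x+n\delta,y+\delta)
\end{equation}
for all $x$ and all $y,\delta\ge0$. This class is closed under sums. It contains the convex functions of $x$ and the nonnegative multiples of $y$. It is also closed under $F\mapsto\E F(\cdot+q,\cdot)$ when the expectations are finite, since $D$ commutes with $\E$ by monotone convergence of the difference quotients.

We prove $f_t\in\mathcal C_{n_t}$ by backward induction, and obtain the policy along the way. By \eqref{eq:f}, $f_t\in\mathcal C_0$ whenever $n_t=0$, and in particular for $t=T$. Now suppose that $f=f_t$ lies in $\mathcal C_n$ with $n=n_t$, and drop the index from $g_t$, $\hat g_t$ and $m_t$. By \eqref{eq:nt} and \eqref{eq:f}, the induction continues once we show that $V_t\in\mathcal C_n$ if $t$ is unmetered, and that $V_t\in\mathcal C_{n+1}$ if $t$ is metered. Only \eqref{eq:class} needs to be checked.

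\step{Step 1: the lower buffer.}
By \eqref{eq:class}, $Df(z,y)\le0$ implies $Df(z,y+\delta)\le0$. Likewise, $Df(z,y+\delta)\le0$ implies $Df(z-n\delta,y)\le0$. This proves \eqref{eq:slope}. The function $f(\cdot,y)$ is nonincreasing to the left of $g(y)$ and strictly increasing to its right.

Suppose that $t$ is unmetered. Then $f(z,y)\ge-a_tz$ with $a_t>0$, so $g(y)>-\infty$. Hence $\pi_t^*(x,y)=[x-g(y)]_+$ and
\[
DV_t(x,y)=a_t+\min\{Df(x,y),0\}.
\]
This gives $V_t\in\mathcal C_n$. From now on, $t$ is metered.

\step{Step 2: a fixed cap.}
For $c\ge0$, let
\[
U(x,c)=\min_{0\le u\le c}f(x-u,c).
\]
The function $U$ is jointly convex. The smallest minimizer is $\min\{c,[x-g(c)]_+\}$, which is the capped base-stock rule of \cite{federgruen}. Checking the cases $x<g(c)$, $g(c)\le x<g(c)+c$ and $x\ge g(c)+c$ gives
\begin{equation}
\label{eq:DU}
DU(x,c)=\min\{Df(x,c),0\}+[Df(x-c,c)]_+ .
\end{equation}
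Since $Df$ is nondecreasing in its first argument, \eqref{eq:class} yields
\begin{align*}
Df(x,c+\delta)&\le Df(x,c)\\
&\le Df(x+(n+1)\delta,c+\delta),\\
Df(x-c-\delta,c+\delta)&\le Df(x-c,c)\\
&\le Df(x-c+n\delta,c+\delta).
\end{align*}
By \eqref{eq:DU}, $U$ therefore satisfies \eqref{eq:class} with $n+1$ in place of $n$. Integrating the first inequality of \eqref{eq:class} shows that, for $x<x'$,
\begin{equation}
\label{eq:sub}
U(x',c)-U(x,c)\ \text{ is nonincreasing in }c .
\end{equation}

\step{Step 3: the peak target.}
Let $M(x)=\min_{u\ge0}f(x-u,u)$. This function is convex, and $m(x)$ is the smallest minimizer. Since $f$ is nondecreasing in $y$, we have $M(x)\le U(x,c)\le f(x-c,c)$, and the first inequality is strict for $c<m(x)$. Thus $m(x)$ is also the smallest minimizer of the convex function $U(x,\cdot)$, and the minimum is $M(x)$. Monotonicity in $y$ also turns \eqref{eq:V} into
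\begin{equation}
\label{eq:VU}
V_t(x,y)-a_tx=\min_{c\ge y}U(x,c)=U\big(x,\max\{y,m(x)\}\big).
\end{equation}

Let $x'=x+\delta$ with $\delta>0$, and write $c=m(x)$ and $c'=m(x')$. We show that $c\le c'\le c+\delta$, using two exchange arguments of the kind in \cite{topkis}. If $c'<c$, then \eqref{eq:sub} gives
\[
U(x,c')-U(x,c)\le U(x',c')-U(x',c)\le0,
\]
which contradicts the minimality of $c$.

Suppose instead that $c'>c+\delta$. The difference $f(z,y+\delta)-f(z,y)$ is nonincreasing in $z$ by \eqref{eq:class}, and nondecreasing in $y$ by convexity. Comparing its values at $(x-c,c)$ and $(x'-c',c'-\delta)$ gives
\[
f(x-c,c+\delta)-M(x)\le M(x')-f(x'-c',c'-\delta).
\]
Since $x'-c'=x-(c'-\delta)$, we have $f(x'-c',c'-\delta)\ge M(x)$. Hence $f(x'-(c+\delta),c+\delta)\le M(x')$, which contradicts the minimality of $c'$. So $m$ is nondecreasing and $1$-Lipschitz.

\step{Step 4: the policy.}
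Suppose that $m(x)\ge y$. Then
\[
f(x-u,\max\{y,u\})\ge f(x-u,u)\ge M(x).
\]
Both inequalities are equalities at $u=m(x)$, and the second is strict for smaller $u$. If instead $m(x)\le y$, then by \eqref{eq:VU} the minimum in \eqref{eq:V} equals $U(x,y)$, so it is attained in $[0,y]$. Therefore
\begin{equation}
\label{eq:two}
\pi_t^*(x,y)=
\begin{cases}
m(x)&\text{if }m(x)\ge y,\\
\min\{y,[x-g(y)]_+\}&\text{if }m(x)\le y.
\end{cases}
\end{equation}
The two conditions describe closed intervals of $x$ that cover $\R$. Each expression is nondecreasing and $1$-Lipschitz in $x$, so $\pi_t^*(\cdot,y)$ is as well.

Because $m$ is continuous and nondecreasing, $m(x)\le y$ holds exactly when $x\le\hat g(y)+y$. This proves \eqref{eq:recover}. Because $m(x)\le y$ implies $m(x+\delta)\le y+\delta$, the curve $\hat g$ is nondecreasing. Next, suppose that $m(x)>y$. Both lines of \eqref{eq:two} apply at the state $(x,m(x))$, so
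\[
x\ge g(m(x))+m(x)\ge g(y)+m(x).
\]
This is impossible if $x\le g(y)+y$. Hence $\hat g\ge g$, and \eqref{eq:two} becomes \eqref{eq:policy}.

\step{Step 5: closing the induction.}
Let $x<x'$, and again write $c=m(x)$ and $c'=m(x')$. If $c'\le y$, then $V_t(\cdot,y)-a_t(\cdot)$ equals $U(\cdot,y)$ at both points, and by \eqref{eq:sub},
\begin{align*}
U(x',y)-U(x,y)&\le U(x',c')-U(x,c')\\
&\le M(x')-M(x).
\end{align*}
If $c\ge y$, then $V_t(\cdot,y)-a_t(\cdot)$ equals $M$ at both points, and
\begin{align*}
M(x')-M(x)&\le U(x',c)-U(x,c)\\
&\le U(x',y)-U(x,y).
\end{align*}
By continuity of $m$, one of these cases holds for all $x'$ close enough to $x$. Letting $x'\downarrow x$ gives
\begin{equation}
DV_t(x,y)=a_t+\min\{DU(x,y),DM(x)\}.
\end{equation}
Both entries of the minimum satisfy the inequalities \eqref{eq:class} with $n+1$, so the minimum does too. Thus $V_t\in\mathcal C_{n+1}$.
\end{proof}

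\begin{rem*}
A new peak is set exactly when running at the old peak would leave the facility above the upper buffer. The height of the new peak does not depend on the old one. The one-stage policy of \cite[Prop.~2]{konda} is the case of \eqref{eq:policy} in which both buffers are constant. Proposition~\ref{prop:known} follows from $g_t\le\hat g_t$, which gives $m_t(x)\le z_t^*$.
\end{rem*}

\begin{ex}[The slope bound is attained]
\label{ex:sharp}
Take the single window with $T=n+1\ge2$, no heat and no energy prices. Let $h_T(x)=[x]_+^2/2$, and let all other penalties vanish. Then
\[
f_1(z,y)=\min_{c\ge y}\big\{[z-nc]_+^2/2+Pc\big\},
\]
which is constant for $z\le ny$ and strictly increasing afterwards. Hence $g_1(y)=ny$. From a zero peak, the best plan runs at the constant load $m_1(x)=[x-P/T]_+/T$. Hence $\hat g_1(y)=ny+P/T$.
\end{ex}

One might hope that the buffers have further structure, such as concavity or a constant gap, that would simplify their design. The next result shows that they do not, even when the heat is deterministic.

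\begin{prop}
\label{prop:converse}
Let $n\ge1$ be an integer, and let $P,Y>0$. Let $g<\hat g$ be real functions on $[0,Y]$ whose difference quotients all lie in $(0,n)$. Then the single-window tariff with $T=n+1$ and rate $P$ has an instance with deterministic heat for which $g_1=g$ and $\hat g_1=\hat g$ on $[0,Y]$.

Consequently, consider the pairs $(g_1,\hat g_1)$ of all single-window instances of all horizons. Their closure in the topology of pointwise convergence is exactly the set of pairs of nondecreasing functions $g\le\hat g$ from $\R_{\ge0}$ to $[-\infty,\infty]$.
\end{prop}

\begin{proof}
We use only the first and last penalties. Each buffer imposes one equation on their derivatives, and we solve the two equations together.

\step{Step 1: a functional equation.}
Extend $g$ and $\hat g$ continuously to $\R$, with slope $n/2$ outside $[0,Y]$. They become increasing bijections of $\R$, with $\hat g-g\ge\eta$ for some $\eta>0$. The maps $\ell(y)=g(y)-ny$ and $\hat\ell(y)=\hat g(y)-ny$ are decreasing bijections. Thus
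\[
\sigma=\hat g\circ\hat\ell^{-1}\circ\ell\circ g^{-1}
\]
is an increasing bijection. Since $\ell<\hat\ell$, we have $\hat\ell^{-1}(\ell(y))>y$, and so $\sigma(s)\ge s+\eta$ for all $s$. The intervals $[\sigma^i(0),\sigma^{i+1}(0))$, $i\in\mathbb Z$, therefore partition $\R$.

Let $\varphi$ rise affinely from $1$ to $n+1$ on $[0,\sigma(0)]$, and extend it to $\R$ by
\begin{equation}
\label{eq:schroeder}
\varphi(\sigma(s))=(n+1)\varphi(s).
\end{equation}
This is the standard way to solve Schr\"oder's equation \cite{kuczma}. The function $\varphi$ is positive, continuous and strictly increasing. Fix $Q>\max\{0,-\ell(Y)\}$, and multiply $\varphi$ by a small positive constant so that $\varphi(g(\ell^{-1}(-Q)))<P/n$. Define
\[
\alpha(z)=\varphi(z)-\frac Pn,\qquad
\beta(z)=\frac Pn-\varphi\big(g(\ell^{-1}(z))\big).
\]
Both functions are continuous and strictly increasing, and $0<\beta<P/n$ on $[-Q,\infty)$. Moreover,
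\begin{align}
\alpha(g(y))+\beta(\ell(y))&=0,\label{eq:id1}\\
\alpha(\hat g(y))+(n+1)\beta(\hat\ell(y))&=P.\label{eq:id2}
\end{align}
The first identity is immediate. The second follows from \eqref{eq:schroeder}, because $\sigma$ maps $g(\ell^{-1}(\hat\ell(y)))$ to $\hat g(y)$.

\step{Step 2: the instance.}
Set $a_1=P/n$, $q_1=Q$ and
\begin{align*}
h_1(x)&=\int_0^{[x]_+}\varphi(s-Q)\,ds,\\
h_T(x)&=\int_0^{[x]_+}\beta(s-Q)\,ds.
\end{align*}
Let all other prices, heat inputs and penalties vanish. Both penalties are convex, nonnegative and minimized at $0$.

From a state $(x,y)$ at stage $2$, the best plan with final peak $c\ge y$ runs at load $c$ for all $n$ stages. It costs $h_T(x-nc)+Pc$. The slope of $h_T$ is below $P/n$, so $c=y$ is optimal. Hence
\[
f_1(z,y)=h_1(z+Q)+h_T(z+Q-ny)+Py-\tfrac Pn z .
\]
Where $y\ge0$ and $z-ny>-Q$, this gives
\begin{align*}
\partial_zf_1&=\alpha(z)+\beta(z-ny),\\
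\partial_yf_1-\partial_zf_1&=P-\alpha(z)-(n+1)\beta(z-ny).
\end{align*}
For $y\in[0,Y]$, this region contains $(g(y),y)$ and $(\hat g(y),y)$, since $\hat\ell(y)>\ell(y)\ge\ell(Y)>-Q$.

By \eqref{eq:id1}, the first expression changes sign from negative to positive at $z=g(y)$. Hence $g_1(y)=g(y)$. The second expression, at $z=x-y$, is the right derivative of the convex function $u\mapsto f_1(x-u,u)$ at $u=y$. It is nonnegative exactly when $m_1(x)\le y$. By \eqref{eq:id2}, it changes sign from positive to negative at $z=\hat g(y)$. As $m_1$ is nondecreasing, $\hat g_1(y)=\hat g(y)$.

\step{Step 3: the closure.}
The set of ordered nondecreasing pairs is closed, and it contains every $(g_1,\hat g_1)$ by Proposition~\ref{prop:exact}. Conversely, take such a pair and finitely many peaks $0=y_0<\dots<y_N=Y$. Truncate both curves to $[-1/\epsilon,1/\epsilon]$. Add $\epsilon y$ to both, and add a further $\epsilon$ to the upper one. Then interpolate linearly between the chosen peaks. The resulting pair satisfies the hypothesis for large $n$, and its values at the chosen peaks tend to the given ones as $\epsilon\to0$.
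\end{proof}

We now turn to tariffs that are not sequential. A \emph{block} is a maximal run of consecutive stages that belong to exactly the same windows. Finer metering puts more stages into each block. The next result shows that the optimal load can then follow increasingly arbitrary functions of the temperature.

\begin{prop}
\label{prop:arbitrary}
Let $k\ge2$ be an integer. Consider a tariff that is not sequential and whose blocks all have at least $2k$ stages. Then there is a stage $\tau$ with the following property. Let $I$ be a compact interval, and let $\rho:I\to\R$ satisfy
\begin{equation}
\label{eq:rho}
|\rho(x')-\rho(x)|<(k-1)|x'-x|\qquad(x\ne x').
\end{equation}
Then there are a constant $C$ and an instance such that, from every initial temperature $x\in I$, every optimal policy reaches stage $\tau$ with temperature $x$ and all peaks zero, and there applies the load $C+\rho(x)$. At most one heat input of this instance is random, and it takes two values.
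\end{prop}

\begin{proof}
The idea is to make one window tie the load at $\tau$ to some later loads, while a second window ties together the loads in between. Two later temperatures then respond to the load at $\tau$ with opposite signs, and their penalties can be balanced along the prescribed curve.

\step{Step 1: two patterns.}
Take windows $A$ and $B$ whose spans intersect, neither of which is an initial segment of the other. We claim that, after possibly exchanging their names, there are stages $t_0<t_1<\dots<t_{2k}$ in one of two patterns:
\begin{itemize}
\item[(I)] $t_0,t_{k+1},\dots,t_{2k}\in A$ and $t_1,\dots,t_k\in B\setminus A$;
\item[(II)] $t_0\in A\setminus B$ and $t_1,\dots,t_{2k}\in A\cap B$.
\end{itemize}
Suppose first that $\min A=\min B$. Let $s$ be the first stage that lies in exactly one of the windows, say $s\in B\setminus A$. Then $\min A<s<\max A$, since $A$ is not an initial segment of $B$. Take $t_0=\min A$, then $k$ stages from the block of $s$, and then $k$ stages from the block of $\max A$. This is pattern (I).

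Otherwise, say $\min A<\min B$, and let $s=\min B$. The spans intersect, so $s\le\max A$. If $s\notin A$, the same choice gives (I). If $s\in A$, then $t_0=\min A$ and $2k$ stages from the block of $s$ give (II).

Set $\tau=t_0$. Give every unselected stage zero heat, zero penalty, and a price above the sum of the Lipschitz constants of the penalties chosen below. Removing a positive load at such a stage, with the other loads held fixed, strictly lowers the cost. Those loads therefore vanish under every optimal policy. From now on, the index $j\in\{0,\dots,2k\}$ refers to stage $t_j$, and
\[
J_A=\{0,k+1,\dots,2k\},\qquad J_B=\{1,\dots,k\}.
\]

\step{Step 2: the heat and the candidate loads.}
In pattern (I), put $\theta=1$ and $c=3C$. In pattern (II), put $\theta=1/2$ and $c=3C/2$. For $x\in I$, define
\[
v=C+\rho(x),\qquad w=x+c-v .
\]
Choose $C>0$ so large that, throughout $I$, we have $0<v<w$ in (I) and $0<w<v$ in (II).

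Let $q_0=c$. Let $q_k$ equal a constant $H$ with probability $\theta$ (the \emph{hot} outcome), and $0$ otherwise (the \emph{cold} outcome). All other heat inputs vanish. A policy now amounts to the loads $u_0,\dots,u_k$ chosen before $q_k$ is seen, the hot loads $u_{k+1},\dots,u_{2k}$, and, in (II), the cold loads $\bar u_{k+1},\dots,\bar u_{2k}$. The cost \eqref{eq:cost} is convex in these nonnegative variables. Our candidate solution is
\begin{equation}
\label{eq:candidate}
u_j=v\ \ (j\in J_A),\quad u_j=w\ \ (j\in J_B),\quad\bar u_j=0 .
\end{equation}

Under \eqref{eq:candidate}, the temperature after index $1$ is $0$. In the cold outcome, the temperature after index $k$ is $-(k-1)w<0$, and it stays there. In the hot outcome, the temperatures after indices $2k-2$ and $2k$ are
\begin{align*}
\xi(x)&=H-(k-1)(x+c)+v,\\
\zeta(x)&=H-(k-1)(x+c)-v.
\end{align*}
By \eqref{eq:rho}, both are continuous and strictly decreasing in $x$. Choose $H>0$ so that both are positive on $I$.

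\step{Step 3: subgradients of the peak charges.}
The expected peak charge $\Phi$ has one term for each outcome and each window that contains a selected stage. Each term is a positive coefficient times a maximum of some of the variables. Dividing each coefficient among the variables that attain its maximum gives a subgradient of $\Phi$. At \eqref{eq:candidate}, divide every coefficient equally, and let $\lambda_j\ge0$ be the total assigned to $u_j$. The ordering of the loads does not depend on $x$, so neither does $\lambda$.

In the hot outcome, the maximum of window $A$ is attained exactly on $J_A$. The maximum of window $B$ is attained exactly on $J_B$ in the hot outcome of (I), and in the cold outcome of (II). We can shift weight within these two terms. Hence there is an $\epsilon_0>0$, independent of $x$, such that replacing $\lambda$ by $\lambda+d$ still gives a subgradient whenever
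\begin{equation}
\label{eq:d}
\sum_{j\in J_A}d_j=\sum_{j\in J_B}d_j=0,\qquad\max_j|d_j|<\epsilon_0 .
\end{equation}
We take $\epsilon_0$ small enough that the weights of these two terms stay strictly positive on $J_A$ and $J_B$, respectively.

\step{Step 4: the prices and penalties.}
Let $N_j=2$ for $j\le2k-2$, and $N_j=1$ otherwise. Let $\theta_j=1$ for $j\le k$, and $\theta_j=\theta$ otherwise. Fix $b>\max_j\lambda_j$, and set
\[
a_j=(N_jb-\lambda_j)/\theta_j>0 .
\]
Choose $\epsilon>0$ so that $2k\epsilon|x|<\min\{1,b,\epsilon_0\}$ on $I$. Let $h_1=|\cdot|$. Let $h_{2k-2}$ and $h_{2k}$ be continuous, vanish on $(-\infty,0]$, and satisfy
\[
\theta h_{2k-2}'(\xi(x))=\theta h_{2k}'(\zeta(x))=b-\epsilon x\qquad(x\in I).
\]
Since $\xi$ and $\zeta$ are strictly decreasing, this prescribes positive, continuous and strictly increasing derivatives on compact subintervals of $(0,\infty)$. Extend them to bounded functions on $(0,\infty)$ with the same three properties. The two penalties are then convex, Lipschitz, minimized at $0$, and strictly convex on $(0,\infty)$. All other penalties vanish.

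\step{Step 5: optimality.}
Fix $x\in I$, and put
\[
d_j=\epsilon x\big(2k\,\mathbf 1\{j\le1\}-N_j\big).
\]
Each of $J_A$ and $J_B$ contains exactly one index $j\le1$, and the $N_j$ sum to $2k$ over each of them. So \eqref{eq:d} holds. Use $\lambda+d$ for $\Phi$, and use the subgradient $2k\epsilon x\in[-1,1]$ for $h_1$ at $0$. The resulting subgradient of the total cost has $u_j$-component
\[
\theta_ja_j+\lambda_j+d_j-2k\epsilon x\,\mathbf 1\{j\le1\}-N_j(b-\epsilon x)=0 .
\]
Here the penalties $h_{2k-2}$ and $h_{2k}$ contribute nothing in the cold outcome, because they are flat at negative temperatures. For the same reason, every $\bar u_j$-component is nonnegative. Hence \eqref{eq:candidate} is optimal.

\step{Step 6: uniqueness.}
At any other optimum, the subgradient inequality of every term must be an equality. By strict convexity, the two hot temperatures are then $\xi(x)$ and $\zeta(x)$, so
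\[
u_{2k-1}+u_{2k}=\xi(x)-\zeta(x)=2v .
\]
The hot term of $A$ has strictly positive weights on $J_A$, so equality in that term forces all $u_j$ with $j\in J_A$ to coincide. Since $0$, $2k-1$ and $2k$ lie in $J_A$, we obtain $u_0=v=C+\rho(x)$.
\end{proof}

Together, Propositions~\ref{prop:exact} and~\ref{prop:arbitrary} classify the tariffs with blocks of at least four stages.

\begin{prop}
\label{prop:dichotomy}
Consider a tariff whose blocks all have at least four stages. The following are equivalent.
\begin{enumerate}
\item The tariff is sequential.
\item Every instance has an optimal policy whose load is nondecreasing in the temperature, at every stage and for every vector of running peaks that earlier loads can produce.
\end{enumerate}
\end{prop}

\begin{proof}
The first statement implies the second by Proposition~\ref{prop:exact}. If the tariff is not sequential, apply Proposition~\ref{prop:arbitrary} with $k=2$, $I=[0,1]$ and $\rho(x)=-x/2$. At stage $\tau$ with zero peaks, the only optimal load is then strictly decreasing on $I$.
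\end{proof}

\begin{rem*}
Some condition on the blocks is needed. For $T\ge3$, the windows $\{1,\dots,T\}$ and $\{2\}$ do not form a sequential tariff. However, the second window merely raises the price $a_2$, so the single-window policy still applies.
\end{rem*}

\section{Exact Study on Tariff Designs}
\label{sec:study}

The prices and penalties in Proposition~\ref{prop:arbitrary} are built for the purpose. Here we show that monotonicity can also fail with the fixed penalty $h_t(x)=x^2/2$, for any TOU prices and any peak rates. We take $T=24$ and compare three tariffs whose windows partition the stages. If the stages are hours starting at 3:00PM, then $\{2,\dots,6\}$ is the on-peak period reported in \cite{konda}.

With deterministic heat, the cost is strictly convex in the loads. Consider positive loads that are constant on each window. By the subgradient condition, they are optimal if the numbers
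\begin{equation}
\label{eq:kkt}
\lambda_t=\sum_{s\ge t}x_{s+1}-a_t
\end{equation}
are nonnegative and sum to $P_W$ over each window $W$.

For $t\in W$, put $b_t=a_t+P_W/|W|$, and put $b_{25}=0$. Let $x_1^\circ=0$ and $x_{t+1}^\circ=b_t-b_{t+1}$. Take the heat $q_t=C+x^\circ_{t+1}-x^\circ_t$, with $C>0$ large enough to make it nonnegative. From $x_1=0$, the constant load $C$ produces the temperatures $x_t^\circ$. It gives $\lambda_t=P_W/|W|>0$, so it is optimal.

Now start from a temperature $x$ near $0$, and try the load $C+\kappa_Wx$ on each window $W$. The loads and the numbers \eqref{eq:kkt} stay positive for small $|x|$. Write $\nu_W(t)=|W\cap[1,t]|$. The sums of \eqref{eq:kkt} over the windows are unchanged if, for every $W$,
\begin{equation}
\label{eq:normal}
\sum_{t=1}^{24}\nu_W(t)\Big(1-\sum_{W'}\kappa_{W'}\nu_{W'}(t)\Big)=0 .
\end{equation}
Solving \eqref{eq:normal} gives the slope of the first optimal load in the temperature near $x=0$. Table~\ref{table:main} lists the results.

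\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Windows & Sequential & Slope\\
\hline\hline
$\{1,\dots,24\}$ & yes & $3/49$\\
$\{1,\dots,6\}$, $\{7,\dots,24\}$ & yes & $339/1775$\\
$\{2,\dots,6\}$, $\{1\}\cup\{7,\dots,24\}$ & no & $-31/4377$\\
\hline
\end{tabular}
\vspace{4pt}
\caption{Slope of the First Optimal Load}
\label{table:main}
\end{table}

For example, in the last row let $B=\{2,\dots,6\}$, and let $A$ be its complement. Then \eqref{eq:normal} reads
\[
2475\kappa_A+960\kappa_B=195,\qquad960\kappa_A+505\kappa_B=105,
\]
so $\kappa_A=-31/4377$ and $\kappa_B=969/4377$. The five on-peak loads together remove more than the additional heat, since $5\kappa_B>1$. The other loads, including the first, fall to compensate. Thus moving a single stage from one window to the other reverses the sign of the optimal response.

\section{Conclusion}
\label{sec:conc}

We have studied refrigeration scheduling with convex penalties, independent heat inputs and no setup cost. Under a sequential tariff, Proposition~\ref{prop:exact} reduces the optimal policy at a metered stage to two monotone curves. For the single window, Proposition~\ref{prop:converse} shows that no smaller pointwise closed family of curves covers all instances and horizons. Among tariffs whose blocks have at least four stages, Proposition~\ref{prop:dichotomy} shows that only the sequential ones guarantee a load that is nondecreasing in the temperature. In particular, the four-charge tariff of the case study gives no such guarantee. We have not treated positive setup costs or classified tariffs with shorter blocks. Nor have we determined which upper buffers with slope above $T-1$ can occur at a fixed horizon $T$.

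\end{document}
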